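# Rounding the Continuation: A Short Proof That Noisy Analog Systems Recognize Only Regular Languages

Claude

*Autonomous unpublished manuscript*

**We give a short proof of the theorem of Maass and Orponen that analog systems with piecewise equicontinuous noise recognize only regular languages, over any input domain and with unlimited computation time. Earlier proofs analyze the space of state distributions that such a system can reach. We show instead, by one elementary inequality, that after a noisy step the entire rest of the computation can be replaced by one of finitely many step functions. The same inequality gives a short proof of their VC-dimension theorem, with an exponentially smaller dependence on the discretization of the state-space.**

## 1 Introduction

Without noise, a dynamical system in a bounded region of $\mathbf{R}^d$ can simulate a Turing machine. Maass and Orponen (1998, theorem 1) proved that noise with a mild continuity property leaves such a system no more powerful than a finite automaton. Their theorem is a continuous counterpart of the theorem of Rabin (1963) on probabilistic automata with an isolated cut point. The case of bounded noise and error-free output had been considered by Casey (1996).

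The proof of Maass and Orponen studies the density $\pi_x$ of the state reached on input $x$. It has three stages. First, inputs with $L_1$-close densities are shown to be equivalent. Second, an induction shows that all the $\pi_x$ inherit the modulus of continuity of the noise. Third, a common bound on their values is used to discretize their domain and range, as in the proof of the Arzelà–Ascoli theorem, so that they form a totally bounded set.

The later treatments known to us keep this plan. Ben-Hur, Roitershtein, and Siegelmann (2004, lemma 2.2) isolate the first stage for general Markov operators and obtain total boundedness from quasi-compactness. Their main theorem needs no continuity, but it assumes a finite alphabet. To get the theorem of Maass and Orponen from their lemma, one must still supply the second and third stages. Mironov (2015, theorem 37) gives a similar packing argument in which compactness is a hypothesis.

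In section 3 we work from the other end of the input. A continuation $v$ is described by the function that assigns to each state the probability of accepting $v$ from there. This function may be very irregular, but its values lie in $[0,1]$. We cut the state-space into small cells and replace the function on each cell by its rounded mean. There are finitely many possible results, and one noisy step makes the replacement almost undetectable. Regularity can then be read off from a formula for membership in the language.

Of the earlier argument, we keep only the subdivision of the state-space and the use of rounding. The densities $\pi_x$ never appear, so there is no need to measure distances between them, to prove them continuous, to bound them, or to cover them.

The ingredients are classical, although we have not seen them combined in this way. Passing from distributions to functions means passing to the adjoint of a Markov operator, and the theorem of Schauder (1930) on adjoints of compact operators explains why finiteness should be visible on either side. Averaging over cells is a standard finite-rank approximation. Describing a prefix by the set of tests that it passes is in the spirit of the subset construction of Rabin and Scott (1959). Our proof does not invoke any of these results.

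In section 4 we apply the same inequality to the VC-dimension bound of Maass and Orponen (1998, theorem 3). Their bound is exponential in the size of a grid on the state-space, and ours is linear in the number of cells. Related capacity bounds for networks with gaussian noise are due to Fathollah Pour and Ashtiani (2022). Those are assembled layer by layer and therefore depend on the later layers of the network, which the present bound does not.

## 2 Preliminaries: Noisy Systems and Acceptance Probabilities

We use the model of Maass and Orponen (1998). A computational system $M=\langle\Omega,p^0,F,\Sigma,s\rangle$ has a bounded Borel set $\Omega\subseteq\mathbf{R}^d$ of states, an initial state $p^0$, and a Borel set $F\subseteq\Omega$ of accepting states. Its input domain is $\Sigma=\Sigma_0\cup\{\sqcup\}$, where $\Sigma_0$ is any set and $\sqcup\notin\Sigma_0$ is a padding symbol. The transition function $s:\Omega\times\Sigma\to\Omega$ is measurable in its first argument.

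The noise is given by a finite Borel measure $\mu$ on $\Omega$ and a measurable function $z:\Omega^2\to[0,\infty)$ such that each $z(r,\cdot)$ is a probability density with respect to $\mu$. (Finiteness of $\mu$ is implicit in the original article, whose proof divides by $\mu(\Omega)$. We show at the end of section 3 that it is necessary.) On reading $a$ in state $p$, the system computes $r=s(p,a)$ and then draws its new state from the density $z(r,\cdot)$.

For $v\in\Sigma^*$, let $h_v(p)$ be the probability that $M$, started in $p$, is in $F$ after reading $v$. For empty $v$ this is the indicator function of $F$, and

$$h_{av}(p)=\int_\Omega h_v(q)\,z(s(p,a),q)\,d\mu(q).$$

Each $h_v$ is a Borel function from $\Omega$ to $[0,1]$. We write $A(v)=h_v(p^0)$.

Let $Q_x$ be the random state reached from $p^0$ on input $x$, and abbreviate $E[g(Q_x)]$ by $E_xg$. For nonempty $x$, let $R_x$ be the value $r$ computed in the last step, before the noise acts. By the definition of the dynamics, for bounded Borel $g$,

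$$A(xv)=E_xh_v\qquad\text{and}\qquad E_xg=E\left[\int_\Omega g(q)\,z(R_x,q)\,d\mu(q)\right].\tag{2.1}$$

The system *recognizes* $L\subseteq\Sigma_0^*$ *with reliability* $\rho>0$ if, for all $x\in\Sigma_0^*$,

$$\begin{aligned}x\in L&\ \Rightarrow\ A(xu)\ge\tfrac12+\rho\ \text{ for some }u\in\{\sqcup\}^*,\\ x\notin L&\ \Rightarrow\ A(xu)\le\tfrac12-\rho\ \text{ for all }u\in\{\sqcup\}^*.\end{aligned}\tag{2.2}$$

## 3 Finitely Many Tests Determine the Recognized Language

The noise is *piecewise equicontinuous* if $\Omega$ has a Borel partition $\Omega_1,\ldots,\Omega_k$ with the following property. To each $\varepsilon>0$ there corresponds a $\delta>0$ such that

$$|z(r,p)-z(r,q)|\le\varepsilon\tag{3.1}$$

whenever $r\in\Omega$, the points $p,q$ lie in the same $\Omega_j$, and $\|p-q\|\le\delta$.

Two words $x,y\in\Sigma_0^*$ are *equivalent* if the sets $\{w\in\Sigma_0^*: xw\in L\}$ and $\{w\in\Sigma_0^*: yw\in L\}$ coincide. As in the original article, $L$ is called *regular* if there are finitely many equivalence classes. For finite $\Sigma_0$ this is the usual notion.

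**Theorem 1** (Maass & Orponen, 1998). *Let $\Sigma_0$ be any input domain and let $\rho>0$. Every language $L\subseteq\Sigma_0^*$ that is recognized with reliability $\rho$ by a computational system with piecewise equicontinuous noise is regular.*

**Proof.** Rescale $\mu$ and $z$ so that $\mu(\Omega)=1$. Put $\varepsilon=\rho/4$, take $\delta$ from condition 3.1, and cut each $\Omega_j$ along a lattice of half-open cubes of diameter $\delta$. Since $\Omega$ is bounded, this yields finitely many nonempty *cells*, on each of which every $z(r,\cdot)$ varies by at most $\varepsilon$.

A *test* is a function $\Omega\to[0,1]$ that is equal on each cell to a constant integer multiple of $\varepsilon$. There are finitely many tests. For a Borel function $h:\Omega\to[0,1]$, let $\hat h$ be the test whose value on each cell is the $\mu$-mean of $h$ over that cell, rounded down to a multiple of $\varepsilon$. On cells of measure zero, put $\hat h=0$.

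Let $\varphi$ be any probability density that varies by at most $\varepsilon$ on each cell, and let $m_C$ be its infimum on the cell $C$. We have $0\le\int_C(h-\hat h)\,d\mu\le\varepsilon\mu(C)$ and $|h-\hat h|\le1$. Splitting $\varphi$ on $C$ into $m_C$ and $\varphi-m_C$ therefore gives

$$\left|\int_\Omega(h-\hat h)\,\varphi\,d\mu\right|\ \le\ \varepsilon\sum_C m_C\,\mu(C)+\sum_C\int_C(\varphi-m_C)\,d\mu\ \le\ 2\varepsilon,\tag{3.2}$$

because $\sum_C m_C\,\mu(C)\le\int_\Omega\varphi\,d\mu=1$ and $0\le\varphi-m_C\le\varepsilon$ on $C$.

For nonempty $x$, take $\varphi=z(R_x,\cdot)$ and $h=h_v$. By equation 2.1,

$$|A(xv)-E_x\hat h_v|\le\rho/2\qquad\text{for all }v\in\Sigma^*.\tag{3.3}$$

Hence, by condition 2.2, for all $x,w\in\Sigma_0^*$ with $x$ nonempty,

$$xw\in L\iff E_x\hat h_{wu}>\tfrac12\ \text{ for some }u\in\{\sqcup\}^*.$$

The right-hand side depends on $x$ only through the set of tests $g$ with $E_xg>\frac12$. There are finitely many such sets, and the empty word adds at most one equivalence class. ∎

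Counting all sets of tests is wasteful. A better bound for the size of a simulating automaton follows from inequality 3.3 by a count of probability vectors like that of Rabin (1963).

**Corollary 1.** *If the preceding proof uses $N$ cells, then $L$ has at most $1+(e(1+1/\rho))^N$ equivalence classes.*

**Proof.** Assign to each nonempty word $x$ the $N$ nonnegative integers $\lfloor N\Pr(Q_x\in C)/\rho\rfloor$, one for each cell $C$. Their sum is at most $N/\rho$, so the number of possible lists is at most

$$\binom{N+\lfloor N/\rho\rfloor}{N}\le\bigl(e(1+1/\rho)\bigr)^N.$$

If $x$ and $y$ have the same list, then $|E_xg-E_yg|<\rho$ for every test $g$. Inequality 3.3 gives $|A(xv)-A(yv)|<2\rho$ for all $v\in\Sigma^*$, and condition 2.2 shows that $x$ and $y$ are equivalent. ∎

**Remark.** If $\Omega$ has diameter $D$, one can take $N\le k(1+D\sqrt d/\delta)^d$, where $\delta$ corresponds to $\rho/(4\mu(\Omega))$ in condition 3.1 before rescaling. The state bound described by Maass and Orponen involves these parameters and also a bound on the values of $z$, which is not needed here. In fact, the geometry of $\Omega$ served only to produce the cells. Theorem 1 and corollary 1 hold on any measurable space that has a finite measurable partition on whose parts every $z(r,\cdot)$ varies by at most $\rho/(4\mu(\Omega))$.

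**Remark.** Theorem 1 fails if $\mu$ is only $\sigma$-finite. Let $\Omega=\{2^{-j}:j\ge0\}$ and $\mu(\{q\})=1/q$. Put $z(r,q)=q$ if $q=r$, and $z(r,q)=0$ otherwise. For distinct $p,q\in\Omega$,

$$|z(r,p)-z(r,q)|\le\max(p,q)\le2|p-q|,$$

so condition 3.1 holds. Yet this noise never moves a state. Enumerate $\Omega$ as $(q_i)_{i\in\mathbf Z}$, and set $s(q_i,\pm1)=q_{i\pm1}$, $s(q_i,\sqcup)=q_i$, $p^0=q_0$, and $F=\{q_0\}$. This system recognizes, without error, the nonregular language of words over $\{-1,1\}$ with sum zero.

## 4 An Upper Bound for the VC-Dimension That Is Linear in the Number of Cells

We now turn to batch input. An initial part of the computation maps $x\in\mathbf R^n$ to a noisy state in $\Omega$, and an arbitrary second part decides whether to accept. In a feedforward neural net, the initial part may be the first hidden layer.

Let $\mathcal G$ be a nonempty class of functions $\pi:\mathbf R^n\times\Omega\to[0,B]$ such that each $\pi(x,\cdot)$ is a probability density with respect to $\mu$. We assume that these densities satisfy condition 3.1 in place of the $z(r,\cdot)$, uniformly in $\pi$ and $x$. As in section 3, we can then cut $\Omega$ into $N$ cells on each of which they all vary by at most $\rho/(4\mu(\Omega))$.

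Let $\mathcal F$ consist of all $f:\mathbf R^n\to\{0,1\}$ for which there are $\pi\in\mathcal G$ and a Borel function $h:\Omega\to[0,1]$ such that, for every $x$,

$$\int_\Omega h(q)\,\pi(x,q)\,d\mu(q)\ \begin{cases}\ge\frac12+\rho&\text{if }f(x)=1,\\[2pt] \le\frac12-\rho&\text{if }f(x)=0.\end{cases}$$

This contains the class in theorem 3 of Maass and Orponen (1998). There the second part is a stochastic kernel, and $h(q)$ is the probability that it takes $q$ to an accepting state.

The *VC-dimension* of a class of $\{0,1\}$-valued functions is the supremum of the sizes of the finite sets that it *shatters*, that is, on which it induces all $\{0,1\}$-valued functions. The *pseudo-dimension* of $\mathcal G$ is the VC-dimension of the class of indicator functions of the sets $\{(x,q,y):\pi(x,q)\ge y\}$, for $\pi\in\mathcal G$. We use the lemma of Sauer (1972) and Shelah (1972): a class of VC-dimension at most $\Delta$ induces at most $\sum_{i\le\Delta}\binom{\ell}{i}\le(1+\ell)^\Delta$ functions on any set of $\ell$ points.

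**Theorem 2.** *If $\mathcal G$ has pseudo-dimension at most $\Delta$, where $\Delta$ is a positive integer, then*

$$\text{VC-dim}(\mathcal F)\le2N\log_2\left(1+\frac4\rho\right)+2\Delta\log_2\frac{16\Delta NB\mu(\Omega)}{\rho}.$$

**Proof.** Rescale so that $\mu(\Omega)=1$. This changes neither $B\mu(\Omega)$ nor the pseudo-dimension, and afterward $B\ge1$. Put $\varepsilon=\rho/4$ and fix a point $t_C$ in each cell $C$. For $q\in C$, let $\tilde\pi(x,q)$ be $\pi(x,t_C)$ rounded down to a multiple of $\varepsilon$. Then $|\pi-\tilde\pi|<2\varepsilon$ everywhere, and inequality 3.2 yields

$$\left|\int_\Omega h\,\pi(x,\cdot)\,d\mu-\int_\Omega\hat h\,\tilde\pi(x,\cdot)\,d\mu\right|<4\varepsilon=\rho.$$

So if $f\in\mathcal F$ arises from $\pi$ and $h$, then $f(x)=1$ exactly when the second integral exceeds $\frac12$.

Suppose that $\mathcal F$ shatters a set $S$ of size $m$. The restriction of $f$ to $S$ is determined by the test $\hat h$ together with the truth values of the inequalities

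$$\pi(x,t_C)\ge j\varepsilon\qquad(x\in S,\ C\text{ a cell},\ j=1,\ldots,\lfloor B/\varepsilon\rfloor).$$

There are at most $(1+4/\rho)^N$ tests and at most $mK$ inequalities, where $K=NB/\varepsilon\ge1$. The Sauer–Shelah lemma gives

$$2^m\le(1+4/\rho)^N(1+mK)^\Delta.\tag{4.1}$$

Since $1+t\le4^t$ for $t\ge0$,

$$1+mK\le4\Delta K\left(1+\frac m{4\Delta}\right)\le4\Delta K\cdot2^{m/(2\Delta)}.$$

Substituting this in inequality 4.1 and taking logarithms, we obtain $m/2\le N\log_2(1+4/\rho)+\Delta\log_2(4\Delta K)$, which is the stated bound. ∎

**Remark.** The number $N$ plays the role of the grid size $|G|$ of Maass and Orponen. They represent the second part of the computation by a boolean function of the discretized density. Their inequality 5.3 therefore contains the factor $2^{b^{|G|}}$, where $b\ge2$ is the number of discretization levels. Representing the second part by a test replaces this factor by $(1+4/\rho)^N$.

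**Remark.** Linear growth in $N$ cannot be avoided. Let $\Omega=\{1,\ldots,N\}$ carry the counting measure, with each point a cell. Let $\mathcal G$ consist of a single kernel that sends input $i$ to state $i$ with certainty, and all other inputs to state 1. As $h$ ranges over the indicator functions on $\Omega$, the inputs $1,\ldots,N$ are shattered.

## 5 Conclusions

After one step of piecewise equicontinuous noise, every possible remainder of a computation acts, up to a small error, like one of finitely many tests. These tests depend only on the noise and the required reliability. Both upper bounds of Maass and Orponen follow from this fact. For online input, the tests that a prefix passes determine its equivalence class. For batch input, the number of tests limits what the later stages of the computation can add to the VC-dimension.

## References

Ben-Hur, A., Roitershtein, A., & Siegelmann, H. T. (2004). On probabilistic analog automata. *Theoretical Computer Science, 320*, 449–464. Numbering as in arXiv:cs/0304042.

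Casey, M. (1996). The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation, 8*, 1135–1178.

Fathollah Pour, A., & Ashtiani, H. (2022). *Benefits of additive noise in composing classes with bounded capacity.* arXiv:2206.07199.

Maass, W., & Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Computation, 10*, 1071–1095.

Mironov, A. M. (2015). *A theory of probabilistic automata, part 1* (in Russian). arXiv:1507.05164.

Rabin, M. O. (1963). Probabilistic automata. *Information and Control, 6*, 230–245.

Rabin, M. O., & Scott, D. (1959). Finite automata and their decision problems. *IBM Journal of Research and Development, 3*, 114–125.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A, 13*, 145–147.

Schauder, J. (1930). Über lineare, vollstetige Funktionaloperationen. *Studia Mathematica, 2*, 183–196.

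Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics, 41*, 247–261.
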